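\documentclass{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\M}{\mathcal{M}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Exp}{\operatorname{Exp}}
\newcommand{\Log}{\operatorname{Log}}
\newcommand{\grad}{\operatorname{grad}}
\newcommand{\Var}[1]{\operatorname{Var}(\{#1\})}
\newcommand{\Proj}{\mathrm{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\avg}{\frac1n\sum_{i}}
\newcommand{\kmax}{K_{\max}}
\newcommand{\kmin}{K_{\min}}
\newcommand{\eps}{\varepsilon}

\title{\LARGE\bf A Short Proof of the Regret Bounds for\\ Decentralized Online Riemannian Optimization}
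\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sahinoglu and Shahrampour proved that decentralized online Riemannian gradient descent has $O(\sqrt T)$ regret on manifolds whose curvature may be positive, under gradient feedback and under two-point bandit feedback. We give one short proof of both bounds. A single inequality for a projected geodesic step covers the gradient update and the consensus update. It implies that consensus lowers the mean squared distance to every feasible point by a fixed fraction of the agents' variance. This gain pays for their disagreement, and the regret telescopes. The proof needs no network error recursion, projection error lemma, smoothed loss, or holonomy estimate. Its only geometric inputs are textbook comparison theorems.
\end{abstract}

\section{Introduction}

In online optimization, a learner commits to each decision before seeing the loss, and is judged by its regret against the best fixed decision. Decisions such as directions, subspaces and covariance matrices lie on manifolds, where gradient steps are taken along geodesics \cite{ZS,Wang}.

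In the \emph{decentralized} problem, each loss is split among $n$ agents who communicate only with their neighbors. Chen and Sun \cite{CS} treated Hadamard manifolds. Sahinoglu and Shahrampour \cite{SS} then allowed positive curvature. They showed that the consensus step contracts the variance (their Theorem III.2), and derived $O(\sqrt T)$ regret under gradient feedback (Theorem IV.2) and two-point bandit feedback (Theorem V.2).

This paper gives a simpler proof of these regret bounds, and recovers the contraction along the way. Most of the work in the existing proof addresses two difficulties.

{\it (i) Decentralized Challenge:} The agents disagree. Their disagreement is bounded by a recursion that alternates the contraction of the variance with the displacement caused by a projected gradient step. The consensus step is then analyzed a second time, to show that on average it does not move the agents away from the comparator. This second computation produces a negative term, which is discarded.

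{\it (ii) Online Challenge:} Projections can expand distances in positive curvature, so an error lemma is imported from \cite{Wang}. Under bandit feedback, each loss is replaced by a smoothed loss, which must be shown to be nearly convex. That argument compares smoothing balls around two distant points, and requires distortion and holonomy estimates for geodesic triangles.

The present proof rests on three observations.
\begin{itemize}
\item The discarded term is enough to pay for disagreement. Consensus lowers the mean squared distance to the comparator by a multiple of the variance (Theorem~\ref{thm:cons}), whereas disagreement costs a multiple of its square root. The arithmetic--geometric mean inequality therefore replaces the recursion (Lemma~\ref{lem:master}).
\item A regret proof only measures distances to \emph{feasible} points, and projection onto the feasible set does not increase these. One inequality thus handles both updates, with no projection error due to curvature (Lemma~\ref{lem:step}).
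\item The mean of the two-point estimator is an approximate subgradient of the \emph{original} loss (Lemma~\ref{lem:bandit}). To see this, it suffices to compare two vectors along one short geodesic. The bandit bound then follows from the same lemma as the gradient bound.
\end{itemize}
The rates are those of \cite{SS}, and the contribution is the proof. Our contraction factor and full-information constant are no larger than theirs (Appendix~\ref{app:const}). No result of \cite{SS} is assumed.

\begin{table*}[t]
\caption{Structure of regret proofs in decentralized online Riemannian optimization.}
\label{tab}
\centering
\begin{tabular}{lllll}
\toprule
Reference & Manifold & Disagreement & Projection onto $\X$ & Bandit feedback\\
\midrule
Sahinoglu and Shahrampour \cite{SS} & Bounded curvature & Separate recursion & Error term & Smoothed losses\\
Cai et al.\ \cite{CSS} & Bounded curvature & Separate recursion & Error term & Smoothed losses\\
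Hu et al.\ \cite[Sec.~3]{HQX} & Hadamard & Separate recursion & Implicit update & ---\\
This paper & Bounded curvature & Paid for by the consensus gain & No error & Original losses\\
\bottomrule
\end{tabular}
\end{table*}

\subsection{Literature Review}

\textbf{Decentralized Euclidean Optimization:} Bounding the network error separately from the optimization error has been standard since \cite{NO}. Our alternative is closer to the analysis of random projection methods \cite{Ned}, where the quadratic gain from a feasibility step absorbs a linear error in the objective. Here agreement among the agents plays the role of feasibility.

\textbf{Decentralized Riemannian Optimization:} The Log--Exp consensus step is studied in \cite{TAV,CS,SS}. The computation behind our Theorem~\ref{thm:cons}, including the step-size and the spectral inequality at the Fr\'echet mean, is that of \cite{SS}. We perform it once, for an arbitrary reference point, and keep its negative term. For consensus by exact weighted Fr\'echet means, Nguyen and Uribe \cite[Eq.~(2)]{NU} have a related inequality with an arbitrary reference point. They use it to show that consensus does not increase their potential, and they prove separate disagreement bounds.

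\textbf{Riemannian Online Optimization:} Cai et al.\ \cite{CSS} extend \cite{SS} to strongly convex losses. Their averaged network bound already avoids a factor $\sqrt n$ present in \cite{SS}, so we do not claim that saving as new. Hu et al.\ \cite{HQX} obtain curvature-free regret on Hadamard manifolds with different algorithms. Table~\ref{tab} compares the proofs.

On Hadamard manifolds, the case $\tau=0$ of Lemma~\ref{lem:step} is due to Zhang and Sra \cite{ZS}. Projection properties of the kind used in its proof are known in CAT$(\kappa)$ spaces \cite{EF,BBS}. The bandit estimator and its divergence theorem identity come from \cite{FKM,ADX}, and tangent-space estimators appear in \cite{LBM,SS}. Our check that the queries are feasible follows the construction in \cite{SS}.

\section{Preliminaries}

We fix notation, describe the updates, and state the assumptions and geometric facts used below.

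\subsection{Background on Riemannian Optimization}

Let $\M$ be a complete $m$-dimensional Riemannian manifold with distance $d$ and injectivity radius $r_{\rm inj}$. The closed ball of radius $r$ about $p$ is $B_r(p)$. If $d(x,y)<r_{\rm inj}$, the unique minimizing geodesic from $x$ to $y$ is $t\mapsto\Exp_x(t\Log_xy)$, and $P_{x,y}$ denotes parallel transport along it.

A set is g-convex if it contains the minimizing geodesic between any two of its points. A function on such a set is g-convex if it is convex along these geodesics. Wherever it is differentiable, it then satisfies
\begin{equation}\label{eq:cvx}
f(p)\ge f(x)+\ip{\grad f(x)}{\Log_xp}.
\end{equation}

\subsection{Problem Formulation}

Let $\X\subseteq\M$ be compact and g-convex. In round $t$, agent $i\in\{1,\dots,n\}$ chooses $x_{i,t}\in\X$ and receives feedback on a local loss $f_{i,t}:\X\to\mathbb R$. The global loss is $f_t=\avg f_{i,t}$. The variance of $n$ points is
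\[
\Var{y_i}:=\min_{p\in\X}\avg d^2(y_i,p),
\]
and $\bar y$ denotes any minimizer (a Fr\'echet mean).

{\bf Network Model and Updates:} The agents communicate through a nonnegative matrix $W=[w_{ij}]$. For a center $o\in\X$ and $\tau\in[0,1]$, put
\begin{gather*}
\X_\tau:=\{\Exp_o((1-\tau)\Log_ox):x\in\X\}\subseteq\X,\\
\Pi:=\Proj_{\X_\tau}\circ\Proj_\X,
\end{gather*}
where $\Proj$ selects a nearest point by a fixed measurable rule. We do not need $\X_\tau$ to be g-convex. Shrinking is used only for bandit feedback. Otherwise $\tau=0$ and $\Pi=\Proj_\X$.

Starting from a common point $x_{i,1}=x_1\in\X_\tau$, the agents use directions $g_{i,t}\in T_{x_{i,t}}\M$ and step-sizes $\eta,s>0$ to compute
\begin{align}
y_{i,t+1}&=\Pi\Exp_{x_{i,t}}(-\eta g_{i,t}),\label{eq:grad}\\
x_{i,t+1}&=\Pi\Exp_{y_{i,t+1}}\Big(s\sum_jw_{ij}\Log_{y_{i,t+1}}y_{j,t+1}\Big).\label{eq:mix}
\end{align}

\begin{remark}
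Algorithms 1 and 2 of \cite{SS} omit $\Pi$ in \eqref{eq:mix}. Their analysis instead assumes that the consensus iterates stay in $\X$ \cite[Remark~III.5]{SS}, and in the bandit case it takes them to lie in $\X_\tau$. Under that assumption $\Pi$ acts as the identity in \eqref{eq:mix}, so our results cover exactly those algorithms. With $\Pi$ included, the assumption is unnecessary.
\end{remark}

{\bf Regret Definition:} For a comparator $x^*\in\X$, let
\[
\Reg_T:=\sum_{t=1}^T\Big(\avg f_t(x_{i,t})-f_t(x^*)\Big).
\]
Under bandit feedback, agent $i$ queries two points $x_{i,t}^{\pm}$. The regret $\Reg_T^{\rm 2Ban}$ is obtained by replacing $f_t(x_{i,t})$ with $\frac12(f_t(x_{i,t}^+)+f_t(x_{i,t}^-))$. The losses and the comparator do not depend on the agents' random choices.

\subsection{Technical Assumptions}

The following assumptions are those of \cite{SS}, and they are in force throughout.

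\begin{assumption}
$W$ is symmetric and doubly stochastic, and its second largest singular value satisfies $\sigma_2(W)<1$.
\end{assumption}

\begin{assumption}
The sectional curvatures of $\M$ lie in $[\kmin,\kmax]$, and $\X$ has diameter at most $D$, where
\[
0<D<\tfrac12\min\{r_{\rm inj},\pi/\sqrt{\kmax}\}.
\]
We read $\pi/\sqrt{\kmax}=\infty$ when $\kmax\le0$. In \cite{SS} that case means a Hadamard manifold, where $D$ is unrestricted.
\end{assumption}

\begin{assumption}
Each $f_{i,t}$ is g-convex and $L$-Lipschitz on $\X$.
\end{assumption}

Four geometric constants appear. Put $\kappa=\max\{|\kmin|,|\kmax|\}$, $\alpha=D\sqrt{\max\{-\kmin,0\}}$ and $\beta=D\sqrt{\max\{\kmax,0\}}$, and define
\begin{align*}
C_1&=\alpha\coth\alpha, & C_2&=\beta\cot\beta,\\
\Lambda&=\frac{\beta}{\sin\beta}, & A&=\frac{\sinh(\sqrt\kappa D)}{\sqrt\kappa D}.
\end{align*}
Each equals $1$ when its argument vanishes. We have $0<C_2\le1$ and $C_1,\Lambda,A\ge1$.

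We use three classical facts \cite{CE,Kar,Pet}, valid for every $p\in\M$.

\emph{(F1) Convexity of balls and Hessian comparison.} The ball $B_D(p)$ is g-convex. The function $\frac12d^2(\cdot,p)$ is smooth on a neighborhood of it, with gradient $-\Log_xp$ at $x$. On the ball, the eigenvalues of its Hessian lie in $[C_2,C_1]$. By Taylor's formula, all $x,z\in B_D(p)$ therefore satisfy
\begin{multline}\label{eq:low}
d^2(z,p)\ge d^2(x,p)-2\ip{\Log_xz}{\Log_xp}\\+C_2d^2(x,z).
\end{multline}

\emph{(F2) Rauch comparison.} If $\norm v\le D$, then $\norm{d\Exp_p(v)[a]}\ge\norm a/\Lambda$ for all $a\in T_p\M$. Hence $\Log_p$ is $\Lambda$-Lipschitz on the g-convex ball $B_D(p)$.

\emph{(F3) Jacobi field estimate.} If $\norm v\le D$ and $z=\Exp_pv$, then
\[
\norm{d\Exp_p(v)-P_{p,z}}\le(A-1)\norm v/D.
\]
In particular, $\Exp_p$ is $A$-Lipschitz on $\{\norm v\le D\}$. This fact is needed only for bandit feedback, and Appendix~\ref{app:bandit} recalls its derivation.

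Both updates are controlled by the next lemma. From now on we write
\[
\eps:=2\tau D^2,
\]
so that $\eps=0$ under gradient feedback.

\begin{lemma}[Projected Step]\label{lem:step}
For all $x,p\in\X$ and $v\in T_x\M$,
\begin{multline*}
d^2(\Pi\Exp_xv,p)\le d^2(x,p)-2\ip{v}{\Log_xp}\\+C_1\norm v^2+\eps.
\end{multline*}
\end{lemma}

\section{Distance and Variance Reduction of the Consensus Step}

For the rest of the paper, set
\[
s:=\frac{C_2}{2C_1},\qquad
\lambda:=\frac{C_2^2(1-\sigma_2(W))}{2C_1\Lambda^2}\in(0,\tfrac12].
\]
The next theorem says that the consensus step makes the same guaranteed progress toward every feasible point.

\begin{theorem}\label{thm:cons}
Let $y_1,\dots,y_n\in\X$ and $x_i=\Pi\Exp_{y_i}(s\sum_jw_{ij}\Log_{y_i}y_j)$. For every $p\in\X$,
\begin{equation}\label{eq:gain}
\avg d^2(x_i,p)\le\avg d^2(y_i,p)-\lambda\Var{y_i}+\eps.
\end{equation}
In particular, taking $p=\bar y$,
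\begin{equation}\label{eq:contr}
\begin{split}
\Var{x_i}&\le\avg d^2(x_i,\bar y)\\
&\le(1-\lambda)\Var{y_i}+\eps.
\end{split}
\end{equation}
Both inequalities also hold, with $\eps=0$, if $\Pi$ is omitted.
\end{theorem}

\begin{remark}
With $\eps=0$, inequality \eqref{eq:contr} gives the linear variance reduction of \cite[Thm.~III.2]{SS}. Our regret proof does not iterate it, and does not even use the factor $1-\lambda$. The spectral gap enters through \eqref{eq:gain} with $p=x^*$.
\end{remark}

\section{Regret Analysis: Full Information}

We first bound the regret for arbitrary directions $g_{i,t}$. Their failure to satisfy \eqref{eq:cvx} at the comparator is measured by
\[
b_{i,t}:=f_{i,t}(x_{i,t})-f_{i,t}(x^*)+\ip{g_{i,t}}{\Log_{x_{i,t}}x^*}.
\]

\begin{lemma}[Arbitrary Directions]\label{lem:master}
If $\norm{g_{i,t}}\le G$ for all $i,t$, then the iterates \eqref{eq:grad}--\eqref{eq:mix} satisfy
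\begin{multline*}
\Reg_T\le\frac{D^2+3\eps T}{2\eta}+\frac{\eta T}{2}\Big(C_1G^2+\frac{4L^2}{\lambda}\Big)\\
+\sum_{t=1}^T\avg b_{i,t}.
\end{multline*}
\end{lemma}

Under full information, $\tau=0$ and $g_{i,t}=\grad f_{i,t}(x_{i,t})$. As in \cite{SS}, this vector is understood to satisfy \eqref{eq:cvx} and to have norm at most $L$. Any subgradient with these two properties serves equally well.

\begin{theorem}[Full Information]\label{thm:full}
Let $C=\sqrt{C_1+4/\lambda}$. For every $\eta>0$ and $x^*\in\X$,
\begin{equation}\label{eq:full}
\Reg_T\le\frac{D^2}{2\eta}+\frac{\eta C^2L^2T}{2}.
\end{equation}
The choice $\eta=D/(CL\sqrt T)$ gives $\Reg_T\le CDL\sqrt T$.
\end{theorem}

\section{Regret Analysis: Bandit Feedback}

As in the proof of \cite[Thm.~V.2]{SS}, suppose that $B_r(o)\subseteq\X$ for some $r>0$. We may take $r\le D$. Choose
\begin{equation}\label{eq:par}
0<\tau\le1,\qquad 0<\delta\le\frac{\tau r}{A\Lambda}.
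\end{equation}
In round $t$, agent $i$ draws a fresh uniform unit vector $u_{i,t}\in T_{x_{i,t}}\M$, queries $x_{i,t}^\pm=\Exp_{x_{i,t}}(\pm\delta u_{i,t})$, and uses
\[
g_{i,t}=\frac m{2\delta}\big(f_{i,t}(x_{i,t}^+)-f_{i,t}(x_{i,t}^-)\big)u_{i,t}.
\]
In view of Lemma~\ref{lem:master}, it remains to check that the queries are feasible and that $\E b_{i,t}\le O(\delta)$.

\begin{lemma}\label{lem:bandit}
Assume \eqref{eq:par} and let $x\in\X_\tau$.

(a) The ball $B_\delta(x)$ is contained in $\X$.

(b) Let $f$ be g-convex and $L$-Lipschitz on $\X$, let $u$ be a uniform unit vector in $T_x\M$, and put
\[
g=\frac m{2\delta}\big(f(\Exp_x(\delta u))-f(\Exp_x(-\delta u))\big)u.
\]
Then, for every $p\in\X$,
\[
f(x)-f(p)+\ip{\E g}{\Log_xp}\le(C_1+A)L\delta.
\]
\end{lemma}

Part (b) evaluates $f$ at $p$ itself, with no averaging around $p$. The comparator may thus lie on the boundary of $\X$, and it need not be moved into $\X_\tau$.

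\begin{theorem}[Bandit Feedback]\label{thm:ban}
Assume \eqref{eq:par}. For every $\eta>0$ and $x^*\in\X$,
\begin{multline*}
\E\,\Reg_T^{\rm 2Ban}\le\frac{(1+6\tau T)D^2}{2\eta}+\frac{\eta L^2T}{2}\Big(C_1m^2+\frac4\lambda\Big)\\
+(1+C_1+A)L\delta T.
\end{multline*}
For $\delta=O(1/T)$ and $\tau=A\Lambda\delta/r$, this is $O(\eta^{-1}+\eta T+1)$. It is $O(\sqrt T)$ when $\eta$ is of order $1/\sqrt T$.
\end{theorem}

\begin{remark}
The bound on $\delta$ in \eqref{eq:par} serves only to ensure $\delta\le D$ and Lemma~\ref{lem:bandit}(a). The inequality of the theorem holds for any other pair $(\delta,\tau)$ with these properties.
\end{remark}

\section{Conclusion}

Both regret bounds of \cite{SS} follow from one telescoping inequality, in which the progress of the consensus step toward the comparator pays for the agents' disagreement. The two feedback models differ only in the size and bias of the directions, and in the shrinkage needed to keep the queries feasible. We have not tried to optimize the dependence on the dimension, the curvature, or the spectral gap.

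\appendix

\subsection{Proof of Lemma~\ref{lem:step}}
\begin{proof}
Let $z=\Exp_xv$ and $y=\Proj_\X z$. We first show that
\begin{equation}\label{eq:proj}
d(y,p)\le\min\{d(z,p),D\}.
\end{equation}
Since $y,p\in\X$, we have $d(y,p)\le D$, so we may assume $d(z,p)\le D$. Then $d(z,y)\le D$ as well, and $d^2(\cdot,z)$ is smooth at $y$. Its derivative along the geodesic from $y$ to $p$ is nonnegative at $y$, because that geodesic lies in $\X$. Thus $\ip{\Log_yz}{\Log_yp}\le0$, and \eqref{eq:low} at the base point $y$ gives $d(z,p)\ge d(y,p)$.

Next put $\psi(t)=d^2(\Exp_x(tv),p)$ and
\[
q(t)=d^2(x,p)-2t\ip v{\Log_xp}+C_1t^2\norm v^2.
\]
Let $t_0\in[0,1]$ be maximal with $\psi\le D^2$ on $[0,t_0]$. By (F1), $\psi$ and $q$ agree to first order at $0$, and $\psi''\le q''$ on $[0,t_0]$. Hence $\psi(t_0)\le q(t_0)$ and $\psi'(t_0)\le q'(t_0)$. If $t_0<1$, then $\psi(t_0)=D^2$ and $\psi'(t_0)\ge0$, so $q(1)\ge D^2$ by convexity of $q$. Whether or not $t_0=1$, we get
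\begin{equation}\label{eq:min}
\min\{d^2(z,p),D^2\}\le q(1).
\end{equation}
Together with \eqref{eq:proj}, this gives $d^2(y,p)\le q(1)$.

Finally, every point of $\X$ is within $\tau D$ of $\X_\tau$, so $d(\Pi z,y)\le\tau D$. Since $d^2(\cdot,p)$ is $2D$-Lipschitz on $\X$, we conclude that $d^2(\Pi z,p)\le q(1)+\eps$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:cons}}
\begin{proof}
Put $v_i=s\sum_jw_{ij}\Log_{y_i}y_j$ and $e_i=\sum_jw_{ij}d^2(y_i,y_j)$. Jensen's inequality gives $\norm{v_i}^2\le s^2e_i$. Applying \eqref{eq:low} to each pair $y_i,y_j$, and using $sC_2-s^2C_1=C_2^2/(4C_1)$, we obtain
\begin{multline}\label{eq:agent}
d^2(y_i,p)-2\ip{v_i}{\Log_{y_i}p}+C_1\norm{v_i}^2\\
\le(1-s)d^2(y_i,p)+s\sum_jw_{ij}d^2(y_j,p)-\frac{C_2^2e_i}{4C_1}.
\end{multline}
By Lemma~\ref{lem:step}, the left side is at least $d^2(x_i,p)-\eps$. The columns of $W$ sum to one, so averaging over $i$ yields
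\begin{equation}\label{eq:energy}
\avg d^2(x_i,p)\le\avg\Big(d^2(y_i,p)-\frac{C_2^2e_i}{4C_1}\Big)+\eps.
\end{equation}

Now let $a_i=\Log_{\bar y}y_i$. Optimality of $\bar y$ along the geodesic toward $y_j$ gives $\ip{\sum_ia_i}{a_j}\le0$, and summing over $j$ shows that $\sum_ia_i=0$. By (F2), and the spectral bound for $W$ applied to each coordinate of the $a_i$,
\begin{align*}
\Lambda^2\sum_ie_i&\ge\sum_{i,j}w_{ij}\norm{a_i-a_j}^2\\
&\ge2(1-\sigma_2(W))\sum_i\norm{a_i}^2.
\end{align*}
The last sum equals $n\Var{y_i}$. Substitution in \eqref{eq:energy} proves \eqref{eq:gain}, and hence \eqref{eq:contr}.

For the final assertion, which the regret bounds do not use, let $x_i=\Exp_{y_i}v_i$. If $e_i>0$, the right side of \eqref{eq:agent} is less than $D^2$, so \eqref{eq:min} shows that the left side is at least $d^2(x_i,p)$. If $e_i=0$, the same holds because $v_i=0$. The rest is unchanged.
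\end{proof}

\subsection{Proof of Lemma~\ref{lem:master}}
\begin{proof}
Let $V_t=\Var{x_{i,t}}$, and consider the potential
\[
\Psi_t=\avg d^2(x_{i,t},x^*)+\lambda V_t.
\]
By \eqref{eq:contr}, $V_{t+1}\le\Var{y_{i,t+1}}+\eps$. Combine this with \eqref{eq:gain} at $p=x^*$, and then apply Lemma~\ref{lem:step} to \eqref{eq:grad}:
\begin{align}
\Psi_{t+1}&\le\avg d^2(y_{i,t+1},x^*)+2\eps\nonumber\\
&\le\Psi_t-\lambda V_t+\frac{2\eta}n\sum_i\ip{g_{i,t}}{\Log_{x_{i,t}}x^*}\nonumber\\
&\qquad+C_1\eta^2G^2+3\eps.\label{eq:pot}
\end{align}
The functions $f_t-f_{i,t}$ are $2L$-Lipschitz and sum to zero over $i$. Comparing their values at $x_{i,t}$ with their values at the Fr\'echet mean $\bar x_t$ gives
\begin{equation}\label{eq:amgm}
\avg(f_t-f_{i,t})(x_{i,t})\le2L\sqrt{V_t}\le\frac{\lambda V_t}{2\eta}+\frac{2\eta L^2}\lambda.
\end{equation}
Divide \eqref{eq:pot} by $2\eta$ and add \eqref{eq:amgm}. The terms $\pm\lambda V_t/(2\eta)$ cancel, and the definition of $b_{i,t}$ leaves
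\begin{multline*}
\avg f_t(x_{i,t})-f_t(x^*)\le\frac{\Psi_t-\Psi_{t+1}+3\eps}{2\eta}\\
+\frac\eta2\Big(C_1G^2+\frac{4L^2}\lambda\Big)+\avg b_{i,t}.
\end{multline*}
Sum over $t$, using $\Psi_1=d^2(x_1,x^*)\le D^2$ and $\Psi_{T+1}\ge0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:full}}
\begin{proof}
By \eqref{eq:cvx}, $b_{i,t}\le0$. Apply Lemma~\ref{lem:master} with $G=L$ and $\eps=0$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:bandit}}\label{app:bandit}

We first recall why (F3) holds; see also \cite[Prop.~A.3]{CB}. In a parallel orthonormal frame, the Jacobi field $J(t)=t\,d\Exp_p(tv)[a]$ solves
\[
J(t)=ta-\int_0^t(t-\xi)R(\xi)J(\xi)\,d\xi,\qquad\norm{R(\xi)}\le\kappa\norm v^2.
\]
Iterating this equation gives, for $\norm v\le D$,
\[
\norm{J(1)-a}\le\sum_{k\ge1}\frac{\kappa^k\norm v^{2k}}{(2k+1)!}\norm a\le(A-1)\frac{\norm v}D\norm a.
\]

\begin{proof}[Proof of (a)]
Write $x=\Exp_y(\tau\Log_yo)$ with $y\in\X$. Prolong the geodesic from $y$ to $o$ by length $r$ (in any direction if $y=o$). It ends in $\X$, and it is minimizing because its length is at most $2D<r_{\rm inj}$. Hence $d(y,o)+r\le D$.

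Let $z\in B_\delta(x)$. Since $\delta\le\tau r$, we have $d(y,z)\le\tau D$, so $w=\tau^{-1}\Log_yz$ has norm at most $D$. By (F3) and (F2),
\[
d(\Exp_yw,o)\le\frac A\tau\norm{\Log_yz-\Log_yx}\le\frac{A\Lambda\delta}\tau\le r.
\]
Thus $\Exp_yw\in\X$. The point $z$ lies on the minimizing geodesic from $y$ to $\Exp_yw$, so $z\in\X$.
\end{proof}

\begin{proof}[Proof of (b)]
By (a), $h=f\circ\Exp_x$ is defined and Lipschitz on the ball $\norm v\le\delta$ in $T_x\M$. Symmetry of $u$ and the Euclidean divergence theorem give
\[
\E g=\frac m\delta\,\E[h(\delta u)u]=\E[\nabla h(v)],
\]
where $v$ is uniform on that ball.

Put $a=\Log_xp$ and $z=\Exp_xv$. By (F1), the vector field $y\mapsto\Log_yp$ has covariant derivative of norm at most $C_1$ on $\X$, so $\norm{\Log_zp-P_{x,z}a}\le C_1\delta$. Since $\norm a\le D$, (F3) now gives
\[
\norm{d\Exp_x(v)[a]-\Log_zp}\le(C_1+A-1)\delta.
\]
By Rademacher's theorem, for almost every $v$ the function $f$ is differentiable at $z$, with $\norm{\grad f(z)}\le L$. For such $v$, \eqref{eq:cvx} yields
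\begin{align*}
\ip{\nabla h(v)}a&=\ip{\grad f(z)}{d\Exp_x(v)[a]}\\
&\le f(p)-f(z)+(C_1+A-1)L\delta\\
&\le f(p)-f(x)+(C_1+A)L\delta.
\end{align*}
Averaging over $v$ completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:ban}}
\begin{proof}
The iterates lie in $\X_\tau$, so the queries are feasible by Lemma~\ref{lem:bandit}(a). Lipschitz continuity gives $\norm{g_{i,t}}\le mL$ and $\Reg_T^{\rm 2Ban}\le\Reg_T+L\delta T$. Lemma~\ref{lem:bandit}(b), applied conditionally on the earlier rounds, gives $\E b_{i,t}\le(C_1+A)L\delta$. Take expectations in Lemma~\ref{lem:master} with $G=mL$ and $\eps=2\tau D^2$.
\end{proof}

\subsection{Constant Terms}\label{app:const}

We check that nothing is lost relative to the explicit constants of \cite{SS}. Our $C_1$, $C_2$ and $s$ are theirs. Their contraction factor is
\[
\rho=1-\frac{C_2^2(1-\sigma_2(W))}{2C_1(1+C_4D^2)^2}.
\]
If $\kmax>0$, their constant $C_4$ satisfies $C_4D^2=(\kappa/\kmax)(\Lambda-1)$. Otherwise $C_4\ge0$ and $\Lambda=1$. In both cases $\Lambda\le1+C_4D^2$, so $1-\lambda\le\rho$.

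Their full-information proof ends with \eqref{eq:full}, and then with the bound $C_5DL\sqrt T$, where our $C^2$ is replaced by
\[
C_5^2=C_1+\frac{8\sqrt n}{1-\rho}+C_7
\]
and $C_7\ge0$ accounts for the projection error. Since $C^2=C_1+4/\lambda\le C_5^2$, Theorem~\ref{thm:full} implies their bound, including at their choice of $\eta$.

\end{document}
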